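# OPTIMAL ORACLE INEQUALITIES FOR INVERSE PROBLEMS OVER LATTICES OF PROJECTION FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavalier, Golubev, Picard and Tsybakov bounded the risk of unbiased risk minimization over an unordered family of filters in terms of the number of filters. We determine how far such bounds can be improved, in the Gaussian sequence model, for projection filters whose supports are closed under unions and intersections. For every such family on a finite index set with comparable noise levels, the worst excess risk of the method has the order of the Rademacher average of the family, and no keep-or-kill rule does better. We then treat the family of all finite lower sets of $\mathbb N^d$, $d\ge2$, with monotone and doubling noise levels. We find the exact order of the best remainder in the oracle inequality, both among keep-or-kill rules and among all estimators. Unbiased risk minimization always attains the first. If the noise grows like $|k|^\beta$, it attains the second if and only if $d>2+2\beta$.

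*Key words and phrases.* Inverse problems, oracle inequalities, lower bounds, anisotropy, lower sets, up-right matching.

## 1. Introduction

Suppose that an unknown function is observed through a known linear operator, in Gaussian white noise of level $\varepsilon>0$. If the operator has a singular value decomposition, the data can be written as

$$X_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad k\in I. \tag{1}$$

Here $I$ is countable, $\theta\in\ell_2(I)$ is unknown, the $\sigma_k>0$ are the inverse singular values and the $\xi_k$ are i.i.d. $\mathcal N(0,1)$. A finitely supported filter $\lambda:I\to[0,1]$ gives the estimator $(\lambda_kX_k)$. Its risk, and an estimate of this risk that is unbiased up to a term free of $\lambda$, are

$$R_\varepsilon[\lambda,\theta]=\sum_k\{(1-\lambda_k)^2\theta_k^2+\varepsilon^2\sigma_k^2\lambda_k^2\},\qquad U[\lambda,X]=\sum_k\{(\lambda_k^2-2\lambda_k)X_k^2+2\varepsilon^2\sigma_k^2\lambda_k\}.$$

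Given a family $\Lambda$, let $\lambda^*$ minimize $U$ over $\Lambda$ and put $\theta^*=(\lambda_k^*X_k)$. We identify a finite set $A\subset I$ with the projection filter $1_A$.

Cavalier, Golubev, Picard and Tsybakov (2002), henceforth CGPT, considered families of $N$ filters. Under two mild assumptions, and for small $\rho^2\log(NS)$, they proved that

$$\mathbf E_\theta\|\theta^*-\theta\|^2\le\big(1+C\rho\sqrt{\log(NS)}\big)\min_{\lambda\in\Lambda}R_\varepsilon[\lambda,\theta]. \tag{2}$$

For projection filters with $\sigma_k\equiv1$, their parameters are $S=1$ and $\rho^{-2}=\min_{A\in\Lambda}|A|$. They also proved inequalities of the form

$$\mathbf E_\theta\|\theta^*-\theta\|^2\le(1+B^{-1})\min_{\lambda\in\Lambda}R_\varepsilon[\lambda,\theta]+\varepsilon^2\Psi, \tag{3}$$

with a remainder $\Psi$ that grows with $B$ and $\log N$. For totally ordered families and $\sigma_k\equiv1$, Kneip (1994) had obtained $\Psi=CB$, with no dependence on $N$. CGPT gave up the order because it is unnatural in anisotropic multivariate problems. We ask what this really costs.

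When $I=\mathbb N^d$, the natural projection filters are the *lower sets*, that is, the sets containing, with each $k$, all $j\le k$ (coordinatewise). Rectangles, anisotropic ellipsoids and hyperbolic crosses are examples. Lower sets are not totally ordered, but they form a *lattice*: a nonempty family closed under unions and intersections. We show that this property can replace the order, and we find the best remainder in (3) for the family of all finite lower sets. For direct observations, Kneip's remainder $B$ becomes $B\log^{5/2}(eB)$ when $d=2$ and $B^{d-1}$ when $d\ge3$.

The gain over (2) can be polynomial, and it comes from the structure of the family. Section 3 exhibits two families $\Lambda_2\subset\Lambda_1$ with the same orders of $\rho$, $\log N$ and $S$. For selection within the smaller one, the term $\rho\sqrt{\log N}$ in (2) is unimprovable. For the larger one, which is a lattice, the correct term is its square.

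The main difficulty is the cross term $\sum_{k\in A}\theta_k\sigma_k\xi_k$. Its supremum over $A$ is too large when $\theta$ is concentrated on an antichain. We represent the signal part of a noncentral $\chi^2$ variable by Poisson particles. The optimality of the oracle then allows these particles to be moved downwards until their mean mass is nowhere above the noise level. This reduces every signal to the case of pure noise.

For ordered families in inverse problems, the bounds of CGPT were refined by Cavalier and Golubev (2006) and Golubev (2010). For unordered families with equal noise levels, Cauchois, Ali and Duchi (2021) bound the excess risk of $\theta^*$ by a quantity with leading term $\varepsilon(\min R_\varepsilon\cdot\log N)^{1/2}$. On $\Lambda_1$ this has the same order as (2). Aggregation achieves the excess $\varepsilon^2\log N$ [Leung and Barron (2006), Bellec (2018)], and $\varepsilon^2(1+\log q)$ for a union of $q$ ordered families [Bellec and Yang (2019)]. The accompanying lower bounds concern least favorable families. To our knowledge, neither a matching bound for each individual lattice nor the multivariate remainders below were known.

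## 2. Main results

For an array $(x_k)$ and a finite set $A$, write $x(A)=\sum_{k\in A}x_k$, and put $V(A)=\sum_{k\in A}\sigma_k^2$. A *keep-or-kill rule* is any estimator with $\tilde\theta_k\in\{0,X_k\}$ for all $k$. Every data-driven choice of a projection filter, inside or outside $\Lambda$, is such a rule. With independent random signs $r_k$, define

$$w(\Lambda)=\mathbf E\max_{A\in\Lambda}r(A).$$

**THEOREM 1.** *Let $I$ be finite, let $\underline\sigma\le\sigma_k\le\bar\sigma$, and let $\Lambda$ be a lattice of subsets of $I$. There are absolute constants $c,C>0$ with the following properties.*

(i) *For every $\theta$,*

$$\mathbf E_\theta\|\theta^*-\theta\|^2\le\min_{A\in\Lambda}R_\varepsilon[A,\theta]+C\varepsilon^2\bar\sigma^2w(\Lambda).$$

*The same bound holds if both $U$ and $R_\varepsilon$ are minimized over the convex hull of $\Lambda$.*

(ii) *For every keep-or-kill rule $\tilde\theta$,*

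$$\sup_\theta\Big\{\mathbf E_\theta\|\tilde\theta-\theta\|^2-\min_{A\in\Lambda}R_\varepsilon[A,\theta]\Big\}\ge c\,\varepsilon^2\underline\sigma^2w(\Lambda).$$

We now allow unbounded noise levels. Let $I=\mathbb N^d=\{1,2,\dots\}^d$, and let $\mathcal L$ be the family of all finite lower sets, including the empty one. We use the $d$-dimensional form of Assumption 3 of CGPT.

**ASSUMPTION 1.** The array $\sigma_k$ is nondecreasing in each coordinate, and $\sigma^2_{\lceil k/2\rceil}\ge c_*\sigma_k^2$ for some $c_*>0$ and all $k$.

Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on $d$ and $c_*$. We write $\sigma_{[b]}$ for $\sigma_k$ at $k=(\lceil b\rceil,\dots,\lceil b\rceil)$. The smallest remainder with which an estimator $\tilde\theta$ satisfies (3) for $\Lambda=\mathcal L$ is

$$\Psi(\tilde\theta,B)=\varepsilon^{-2}\sup_{\theta\in\ell_2}\Big\{\mathbf E_\theta\|\tilde\theta-\theta\|^2-(1+B^{-1})\min_{A\in\mathcal L}R_\varepsilon[A,\theta]\Big\}.$$

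Let $k_{(1)}\ge k_{(2)}\ge\cdots$ be the ordered coordinates of $k$, with $k_{(j)}=1$ for $j>d$. Define

$$\kappa(k)=\frac{\log^{3/4}(ek_{(2)}/k_{(3)})}{\sqrt{k_{(1)}k_{(2)}}},\qquad D_B=\{k\in\mathbb N^d:\kappa(k)\ge1/B\}.$$

The set $D_B$ is finite, since $\kappa(k)\le Ck_{(1)}^{-1/2}$.

**THEOREM 2.** *Let $d\ge1$ and let Assumption 1 hold. Then $U$ almost surely attains its minimum on $\mathcal L$. For all $B\ge1$,*

$$c\,\frac{V(D_B)}B\le\inf_{\tilde\theta}\Psi(\tilde\theta,B)\le\Psi(\theta^*,B)\le C\,\frac{V(D_B)}B,$$

*where the infimum is over all keep-or-kill rules.*

**THEOREM 3.** *Let $d\ge2$ and let Assumption 1 hold. There is an estimator $\bar\theta$ such that, for all $B\ge1$,*

$$cB^{d-1}\sigma_{[B]}^2\le\inf_{\tilde\theta}\Psi(\tilde\theta,B)\le\Psi(\bar\theta,B)\le CB^{d-1}\sigma_{[B]}^2,$$

*where the infimum is over all estimators.*

Thus $\theta^*$ has the optimal order of remainder among all estimators exactly when the total variance in $D_B$ is comparable to that in the cube $[1,B]^d$.

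**REMARK 1.** For $d=1$ and $\sigma_k\asymp k^\beta$, Theorem 2 gives $B^{1+4\beta}$. This upper bound is Theorem 4 of Cavalier and Golubev (2006).

**REMARK 2.** The exponent $3/4$ comes from the up-right matching theorem of Shor (1986) and Leighton and Shor (1989), stated in the Appendix. Antichains were used in lower bounds for lower layers by Dudley (1982), and for isotonic regression by Han, Wang, Chatterjee and Samworth (2019). On a finite set, minimizing $U$ over a lattice is a maximal closure problem, solvable by a minimum cut [Picard (1976)]. Our transport plan is the dual solution of the corresponding problem for the oracle. The estimator $\bar\theta$ is the $Q$-aggregate of Dai, Rigollet, Xia and Zhang (2014) and Bellec (2018), with a penalty scaled block by block.

## 3. Examples

**EXAMPLE 1 (Isotropic operators).** Let Assumption 1 hold with $\sigma_k\asymp|k|^\beta$, $\beta\ge0$. In this example the constants may also depend on $\beta$ and on the constants in this relation.

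**COROLLARY 1.** *For $d\ge2$ and $B\ge1$, the remainder of $\theta^*$ and the best remainder among keep-or-kill rules both have the order*

$$\begin{cases}B^{1+4\beta},& d<2+2\beta,\\ B\log^{5/2}(eB),& d=2,\ \beta=0,\\ B^{1+4\beta}\log(eB),& d=2+2\beta\ge3,\\ B^{d-1+2\beta},& d>2+2\beta.\end{cases}$$

*The best remainder among all estimators has the order $B^{d-1+2\beta}$. It is attained by $\theta^*$ if and only if $d>2+2\beta$.*

PROOF. By (11) below, $V(D_B)$ is comparable to the sum of $n_1^{1+2\beta}n_2\cdots n_d$ over powers of two $n_1\ge\dots\ge n_d$ with $n_1n_2\le B^2\ell^{3/2}$. Here $\ell=\log(en_2/n_3)$, and $n_3=1$ if $d=2$. Summing over $n_1$ and $n_4,\dots,n_d$ gives

$$V(D_B)\asymp B^{2+4\beta}\sum_{n_3\le n_2\le B\ell^{3/4}}n_2^{-2\beta}n_3^{d-2}\ell^{3/2+3\beta}.$$

For $d=2$ the last sum has order $1$ if $\beta>0$, and order $\log^{5/2}(eB)$ if $\beta=0$. For $d\ge3$, the terms with $n_3=2^{-j}n_2$ contribute at most $C(1+j)^C2^{-j}$ times those with $j=0$. The latter sum to $\sum_{n_2\le B}n_2^{d-2-2\beta}$. Now apply Theorems 2 and 3. □

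The temperature model of CGPT has $d=2$ and $\beta=3/2$, once $\mathbb Z$ is enumerated as $0,1,-1,\dots$. The two remainders are then $B^7$ and $B^4$.

**EXAMPLE 2 (A larger family can be easier).** Let $d\ge3$, $\sigma_k\equiv1$, and let $b$ be a large power of two. Let $\Lambda_1$ consist of the lower sets $A$ with $[1,b)^d\subset A\subset[1,2b)^d$.

Choose an antichain $\Gamma\subset[b,2b)^d$ with $2m\asymp b^{d-1}$ points, inside a level set of $k_1+\dots+k_d$, and split it into $m$ pairs. Let $A_\Gamma$ be the set of points strictly below some point of $\Gamma$. Let $\Lambda_2\subset\Lambda_1$ consist of the sets obtained by adding to $A_\Gamma$ one point from each pair.

By the count in Lemma 4, both families have $S=1$, $\rho\asymp b^{-d/2}$ and $\log N\asymp b^{d-1}$. For both, (2) gives the factor $1+Cb^{-1/2}$.

**PROPOSITION 1.** (i) *For $\Lambda_1$, the risk of $\theta^*$ is at most $1+C/b$ times the oracle risk, for all $\theta$. No estimator achieves the factor $1+c/b$ for all $\theta$.*

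(ii) *For $\Lambda_2$, no data-driven filter with values in $\Lambda_2$ achieves the factor $1+cb^{-1/2}$ for all $\theta$.*

PROOF. (i) Lemma 4 gives $w(\Lambda_1)\le Cb^{d-1}$, and the oracle risk is at least $\varepsilon^2(b-1)^d$. Apply Theorem 1(i). For the lower bound, apply Lemma 5(ii) with $K=1+c/b$.

(ii) Take $\varepsilon=1$ and $\mu=\sqrt b$. Independently on each pair, let $\theta$ equal $(\mu+1,\mu)$ or $(\mu,\mu+1)$ with equal probabilities. Let $\theta=0$ elsewhere. The oracle risk is $|A_\Gamma|+m(\mu^2+1)\asymp b^d$. In each pair, any rule kills the larger coefficient with probability at least $\mathbf P(\xi_1>2^{-1/2})>1/5$. Its Bayes risk is therefore at least $|A_\Gamma|+m(\mu^2+2\mu/5)$, which exceeds the oracle risk by $cb^{d-1/2}$. □

**EXAMPLE 3 (Monotone filters).** Let $b$ be a power of two. The convex hull of the lower sets of $[1,2b]^d$ consists of all coordinatewise nonincreasing filters supported in this cube. It contains every anisotropic Pinsker filter with such support. For $d=2$ and direct data, minimization of $U$ over a family of this type was studied by Beran and Dümbgen (2010).

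**PROPOSITION 2.** *Let $d\ge3$ and let Assumption 1 hold. For this family, the largest excess of the risk of $\theta^*$ over the oracle risk has the order $\varepsilon^2\sigma_{[b]}^2b^{d-1}$. No estimator has a largest excess of smaller order.*

This follows from Theorem 1(i), Lemma 4, and Lemma 5(ii) with $K=1$ and an antichain of at least $b^{d-1}/d$ points in $[b,2b)^d$. For $d=2$ the same two bounds differ by the factor $\log^{3/4}(eb)$, and we do not close that gap.

## 4. Preliminary lemmas

By scaling, we take $\varepsilon=1$ from now on. Put $\|\zeta\|_\psi=\inf\{K:\mathbf Ee^{|\zeta|/K}\le2\}$. For a preorder $\preceq$, let ${\downarrow}F$ and ${\uparrow}F$ be the lower and upper sets generated by $F$.

Every lattice $\Lambda$ on a finite set is a family of lower sets, in the following sense. Discard the coordinates on which all its members agree. This changes neither $w(\Lambda)$ nor differences of losses between its members, and afterwards $\varnothing,I\in\Lambda$. Write $j\preceq k$ if every member containing $k$ contains $j$. Each ${\downarrow}\{k\}$ is an intersection of members, so $\Lambda$ is exactly the family of lower sets of $\preceq$.

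Call $Q$ *convex* if $x\preceq y\preceq z$ and $x,z\in Q$ imply $y\in Q$. Boxes in $\mathbb N^d$ and equivalence classes of $\preceq$ are convex.

**LEMMA 1.** *Let the $\zeta_k$ be independent and centered.*

(i) *If $\mathbf E(\zeta_k)_+\ge a$ for all $k$, then $\mathbf E\max_{A\in\Lambda}\zeta(A)\ge a\,w(\Lambda)$.*

(ii) *Let $Q_1,\dots,Q_m$ be convex, with no point of one comparable to a point of another, and let $D={\downarrow}\bigcup_iQ_i$ be finite. Then*

$$\mathbf E\max_A\zeta(A)\ge\sum_i\mathbf E\max_{A_i}\zeta(A_i),$$

*where $A$ ranges over the lower sets of $D$ and $A_i$ over those of $Q_i$.*

PROOF. (i) For $0\le x\le a$ we have $\mathbf E(\zeta_k-x)_+\ge a-x\ge\mathbf E(ar_k-x)_+$, and for $x>a$ the last term vanishes. The same applies to $-\zeta_k$. So $\zeta_k$ dominates $ar_k$ in the convex order. Replace the coordinates one at a time.

(ii) Put $A_0=D\setminus\bigcup_iQ_i$. Convexity and incomparability imply that $A_0\cup\bigcup_iA_i$ is always a lower set. Finally, $\mathbf E\zeta(A_0)=0$. □

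For lattices, part (i) has a converse.

**LEMMA 2.** *Let $\Lambda$ be a lattice on a finite set. Let the $\zeta_k$ be independent and centered, with $\|\zeta_k\|_\psi\le K$. Then $Y=\max_{A,A'\in\Lambda}|\zeta(A)-\zeta(A')|$ satisfies*

$$(\mathbf EY^q)^{1/q}\le C_qK\,w(\Lambda),\qquad q\ge1,$$

*where $C_q$ depends only on $q$.*

PROOF. Take $K=1$, assume $|\Lambda|\ge2$, make the reduction above and write $w=w(\Lambda)$. By Khintchine's inequality, $w\ge\mathbf E\,r(I)_+\ge c|I|^{1/2}$.

Let $a$ be the largest size of an antichain. Lemma 1(ii), applied to the equivalence classes of its points, gives $a\le2w$. By Dilworth's theorem, $I$ splits into $a$ chains. Each member of $\Lambda$ meets each chain in an initial segment. So $\Lambda$, with the distance $|A\triangle A'|$, embeds isometrically in $(\mathbb Z^a,\ell_1)$. A ball of radius $x$ therefore has at most $e^x(\sum_{z\in\mathbb Z}e^{-|z|})^a\le e^{x+a}$ members.

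We use Sudakov's minoration for random signs [Talagrand (2014), Section 5.3]. It states that, for $M$ vectors $t$ with $\|t\|_\infty\le1$ and mutual Euclidean distances at least $u$,

$$\mathbf E\max_t\sum_kt_kr_k\ge c_0\min\big(u\sqrt{\log M},\,u^2\big),$$

where $c_0>0$ is absolute. Let $\mathcal T\subset\Lambda$ be a maximal subfamily with $|A\triangle A'|\ge x:=2w/c_0$ for distinct members. The minoration gives $\log|\mathcal T|\le Cw$.

Every $A\in\Lambda$ is within distance $x$ of some $A'\in\mathcal T$. There are at most $e^{Cw}$ such pairs, and each satisfies $\mathbf Ee^{\zeta(A)-\zeta(A')}\le2^x$. Hence the maximum of $\zeta(A)-\zeta(A')$ over these pairs has mean at most $Cw$.

To handle $\mathcal T$, we use Lindeberg replacement in $F(z)=2\log\sum_{A\in\mathcal T}e^{z(A)/2}$. Let $f$ be $F$ as a function of one coordinate. Then $f''=f'(1-f')/2$ with $0\le f'\le1$, so that $f''(0)e^{-|t|/2}\le f''(t)\le f''(0)e^{|t|/2}$. By Taylor's formula,

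$$\mathbf Ef(\zeta_k)-f(0)\le\tfrac12f''(0)\,\mathbf E\zeta_k^2e^{|\zeta_k|/2}\le3f''(0),$$

$$\mathbf Ef(4r_k)-f(0)\ge f''(0)\int_0^4(4-t)e^{-t/2}\,dt\ge4f''(0).$$

Replacing the coordinates one at a time, we get

$$\mathbf E\max_{A\in\mathcal T}\zeta(A)\le\mathbf EF(\zeta)\le\mathbf EF(4r)\le4w+2\log|\mathcal T|\le Cw.$$

Applying these bounds to $\zeta$ and $-\zeta$ gives $\mathbf EY\le Cw$.

The martingale differences of $Y$ are bounded by $|\zeta_k|+\mathbf E|\zeta_k|$. For $q\ge2$, the inequalities of Burkholder and Minkowski therefore bound the $L_q$ norm of $Y-\mathbf EY$ by $C_q|I|^{1/2}\le C_q'w$. □

The next lemma removes the signal.

**LEMMA 3.** *Let $I$ be a countable preordered set in which every ${\downarrow}\{k\}$ is finite. Let $\vartheta_k\in\mathbb R$, $\gamma_k\ge0$ and $s_k>0$. Suppose that $A^0$ maximizes $\vartheta^2(A)-\gamma(A)$ over the finite lower sets, and put $\delta_k=1_A(k)-1_{A^0}(k)$.*

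*On an enlarged probability space there are standard Gaussian $\eta_k$, with the pairs $(\xi_k,\eta_k)$ independent, and independent centered $\zeta_{kj}$, vanishing unless $j\preceq k$, with two properties. Write $\zeta_j^H=\sum_{k\in H}\zeta_{kj}$.*

(i) *For all finite lower sets $A$ and all finite $H\supset A\cup A^0$,*

$$\sum_k\delta_k(\vartheta_k^2-\gamma_k+2s_k\vartheta_k\xi_k)\le\sum_k\delta_ks_k^2(\eta_k^2-\xi_k^2)+\sum_j\delta_j\zeta_j^H. \tag{4}$$

(ii) *If $Q$ is finite, $\gamma_j\le K$ and $s_k^2\le K$ on $Q$, then $\|\zeta_j^Q\|_\psi\le8K$.*

PROOF. Compare $A^0$ with $A^0\cup{\downarrow}F$ for finite $F\subset I\setminus A^0$, and with $A^0\setminus{\uparrow}F$ for $F\subset A^0$. This gives, respectively,

$$\vartheta^2(F)\le\gamma({\downarrow}F\setminus A^0),\qquad\gamma(F)\le\vartheta^2({\uparrow}F\cap A^0).$$

We use the weighted marriage theorem [Gale (1957)]. In a finite bipartite graph, given supplies can be shipped within given capacities if every set of suppliers has total supply at most the total capacity of its neighbors. Apply it separately outside and inside $A^0$. We obtain $\pi_{kj}\ge0$, vanishing unless $j\preceq k$ and $1_{A^0}(j)=1_{A^0}(k)$, such that

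$$\begin{aligned}\sum_j\pi_{kj}&=\vartheta_k^2,&\sum_k\pi_{kj}&\le\gamma_j&&\text{outside }A^0,\\ \sum_j\pi_{kj}&\le\vartheta_k^2,&\sum_k\pi_{kj}&=\gamma_j&&\text{inside }A^0.\end{aligned} \tag{5}$$

If $I$ is infinite, use finitely many suppliers and pass to a subsequential limit. The equalities survive because each $k$ has finitely many neighbors.

Let $\Pi(m,s)$ be the law of a sum of independent exponential variables of mean $2s^2$, whose number is Poisson with mean $m/(2s^2)$. This law is supported on $[0,\infty)$ and has mean $m$. Its cumulant generating function $mt/(1-2s^2t)$ is additive in $m$. On the other hand,

$$\mathbf Ee^{t(\vartheta+s\xi)^2}=(1-2s^2t)^{-1/2}\exp\{\vartheta^2t/(1-2s^2t)\}.$$

Therefore, independently for each $k$, we can realize

$$(\vartheta_k+s_k\xi_k)^2=s_k^2\eta_k^2+P_k,\qquad P_k=P_k'+\sum_jP_{kj}, \tag{6}$$

with independent $\eta_k\sim\mathcal N(0,1)$, $P_{kj}\sim\Pi(\pi_{kj},s_k)$ and $P_k'\sim\Pi(\vartheta_k^2-\sum_j\pi_{kj},s_k)$. Put $\zeta_{kj}=P_{kj}-\pi_{kj}$.

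If $\pi_{kj}>0$, then $\delta_k\le\delta_j$, because $A$ is a lower set. Also $\delta_kP_k'\le0$, because $P_k'=0$ outside $A^0$. Hence

$$\sum_k\delta_kP_k\le\sum_j\delta_j\sum_{k\in H}P_{kj}\le\sum_j\delta_j(\gamma_j+\zeta_j^H).$$

The last step uses (5), the inclusion $A^0\subset H$, and the fact that $\delta_j\ge0$ outside $A^0$. Together with (6), this proves (4).

Finally, for $|t|\le1/(4K)$,

$$\log\mathbf Ee^{t\zeta_j^Q}=\sum_{k\in Q}\frac{2\pi_{kj}s_k^2t^2}{1-2s_k^2t}\le4K^2t^2.$$

So $\mathbf E\exp\{|\zeta_j^Q|/(4K)\}\le2e^{1/4}$, and (ii) follows by Jensen's inequality. □

The following lemma is proved in the Appendix.

**LEMMA 4.** *Consider a box whose sides $n_1\ge\dots\ge n_d$ are powers of two. Let $w(n)$ be the Rademacher average of its lower sets, and $N(n)$ their number. Then*

$$w(n)\asymp n_1\cdots n_d\,\kappa(n),$$

*with constants depending only on $d$. For $d\ge2$, we also have $\log N(n)\le n_2\cdots n_d\log(2en_1/n_2)$.*

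Our lower bounds use two priors. The second includes a sparse two-point component, as in Donoho and Johnstone (1994). For $K\ge1$ put

$$\mathcal E_K(\tilde\theta)=\sup_\theta\Big\{\mathbf E_\theta\|\tilde\theta-\theta\|^2-K\min_{\lambda\in\Lambda}R_1[\lambda,\theta]\Big\}.$$

**LEMMA 5.** (i) *Let $D$ be a finite set containing a member of the projection family $\Lambda$. Every keep-or-kill rule satisfies*

$$\mathcal E_K(\tilde\theta)\ge W(D)-(K-1)V(D),\qquad W(D)=\mathbf E\max_{A\in\Lambda,\,A\subset D}\sum_{k\in A}\sigma_k^2(\xi_k^2-1).$$

(ii) *Let $\Gamma\subset\mathbb N^d$ be a finite antichain and $A_\Gamma={\downarrow}\Gamma\setminus\Gamma$. Suppose that $\Lambda$ contains $A_\Gamma\cup F$ for all $F\subset\Gamma$. For an absolute constant $\alpha>0$, every estimator satisfies*

$$\mathcal E_K(\tilde\theta)\ge(3-K)\alpha V(\Gamma)-(K-1)V(A_\Gamma).$$

PROOF. (i) Let $\theta_k\sim\mathcal N(0,\sigma_k^2)$ independently on $D$, and $\theta_k=0$ elsewhere. On $D$, the posterior law of $\theta_k$ is symmetric about $X_k/2$, so keeping and killing have the same posterior loss. The Bayes risk is thus at least $V(D)$. The mean oracle risk is at most $V(D)-W(D)$, and $W(D)\ge0$.

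(ii) In one coordinate with unit noise, let $\theta$ equal $2$ with probability $\alpha$ and $0$ otherwise. As $\alpha\to0$, the posterior mean tends to $0$ pointwise. By Fatou's lemma, we can fix $\alpha$ so that the Bayes risk is at least $3\alpha$.

Use this prior, scaled by $\sigma_k$, independently on $\Gamma$. Use $\mathcal N(0,\tau^2\sigma_k^2)$ on $A_\Gamma$, and zero elsewhere. As $\tau\to\infty$, the minimal Bayes risk has a limit of at least $V(A_\Gamma)+3\alpha V(\Gamma)$. The filter $A_\Gamma\cup\{k\in\Gamma:\theta_k\ne0\}$ has mean risk $V(A_\Gamma)+\alpha V(\Gamma)$. □

## 5. Proof of Theorems 1 and 2

Let $L(\lambda)=\sum_k(\lambda_kX_k-\theta_k)^2$ be the loss. Let $A^*$ minimize $U$, let $A^0$ be an oracle, and put $\delta=1_{A^*}-1_{A^0}$. We have

$$L(A^*)-L(A^0)=\sum_k\delta_k(\sigma_k^2\xi_k^2-\theta_k^2),\qquad\sum_k\delta_k(X_k^2-2\sigma_k^2)\ge0.$$

Add twice the second sum to the first. Then apply Lemma 3 with $\vartheta=\theta$, $\gamma_k=\sigma_k^2$ and $s_k=2\sigma_k$. For finite $H\supset A^*\cup A^0$, this gives

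$$\begin{aligned}L(A^*)-L(A^0)&\le\sum_k\delta_k\{\theta_k^2-\sigma_k^2+4\sigma_k\theta_k\xi_k+3\sigma_k^2(\xi_k^2-1)\}\\&\le\sum_k\delta_k\sigma_k^2(4\eta_k^2-\xi_k^2-3)+\sum_j\delta_j\zeta_j^H.\end{aligned} \tag{7}$$

**PROOF OF THEOREM 1.** For selection in $\Lambda$, take $H=I$ in (7) and apply Lemma 2 to both sums. Part (ii) follows from Lemma 5(i), with $D=I$ and $K=1$, and Lemma 1(i).

It remains to treat the convex hull. The level sets $A_u=\{k:\lambda_k>u\}$, $0<u<1$, of any $\lambda$ in the hull belong to $\Lambda$. Put

$$G_u(A)=\sum_{k\in A}\{(1-u)X_k^2-\sigma_k^2\},\qquad l_u(A)=\sum_{k\in A}(uX_k^2-X_k\theta_k).$$

Then

$$U[\lambda,X]=-2\int_0^1G_u(A_u)\,du,\qquad L(\lambda)=\|\theta\|^2+2\int_0^1l_u(A_u)\,du. \tag{8}$$

The maximizers of $G_u$ form a lattice. Let $M_u$ be the largest of them. For $u<v$,

$$G_u(M_v\setminus M_u)\ge G_v(M_v\setminus M_u)=G_v(M_v)-G_v(M_v\cap M_u)\ge0,$$

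so that $M_v\subset M_u$. The filter $\int_0^11_{M_u}du$ thus maximizes the first integrand in (8) for almost every $u$. Consequently the level sets $A_u^*$ of $\lambda^*$ maximize $G_u$ for almost every $u$.

Let $A_u^0$ minimize $\mathbf E_\theta l_u(A)=\sum_{k\in A}\{u\sigma_k^2-(1-u)\theta_k^2\}$. Put $h=\sqrt{1-u}$ and $\delta=1_{A_u^*}-1_{A_u^0}$. Adding $(1+h^{-1})\{G_u(A_u^*)-G_u(A_u^0)\}\ge0$, we find

$$l_u(A_u^*)-l_u(A_u^0)\le\sum_k\delta_k\Big\{h\theta_k^2-\frac uh\sigma_k^2+(1+2h)\sigma_k\theta_k\xi_k+(1+h)\sigma_k^2(\xi_k^2-1)\Big\}.$$

Lemma 3 applies with $\vartheta=\sqrt h\,\theta$, $\gamma_k=u\sigma_k^2/h$ and $s_k=(1+2h)\sigma_k/(2\sqrt h)$. By Lemma 2, the right-hand side has mean at most $C\bar\sigma^2w(\Lambda)/\sqrt{1-u}$, which is integrable in $u$. By (8), the quantity $\|\theta\|^2+2\int_0^1\mathbf E_\theta l_u(A_u^0)\,du$ is at most the oracle risk over the hull. This completes the proof. □

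**PROOF OF THEOREM 2.** *Dyadic blocks.* For $n\in\mathbb D=\{1,2,4,\dots\}^d$, put

$$Q_n=\prod_i[n_i,2n_i),\qquad\widehat Q_n=\prod_i[1,2n_i],\qquad v_n=V(Q_n).$$

By Assumption 1, $v_n\asymp V(\widehat Q_n)\asymp\sigma_n^2|Q_n|$ and $\sigma_{2n}\asymp\sigma_n$. A lower set $A$ meets $Q_n$ exactly when $n\in A$. In that case $\lceil k/2\rceil\in A$ for all $k\in Q_n$. Hence, with $C_1=2^d/c_*$,

$$\sum_{n\in\mathbb D\cap A}v_n\le C_1V(A). \tag{9}$$

Next we show that

$$V(D_{2B})\le C_2V(D_B),\qquad B\ge1. \tag{10}$$

Let $M$ be a large fixed power of two, and let $k'=\lceil k/M\rceil$. If $k_{(1)}\le M$, then $k'=(1,\dots,1)\in D_B$. Otherwise

$$\kappa(k')\ge(M/2)^{1/2}\log^{-3/4}(eM)\,\kappa(k)\ge2\kappa(k).$$

So $k\mapsto k'$ maps $D_{2B}$ into $D_B$. This map is at most $M^d$-to-one and $\sigma_k\le C\sigma_{k'}$, which proves (10). Since $\kappa\asymp\kappa(n)$ on $Q_n$, it follows that

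$$\mathcal V(B):=\sum_{n\in\mathbb D:\ \kappa(n)\ge1/B}v_n\asymp V(D_B),\qquad B\ge1. \tag{11}$$

For bounded $B$, both sides have the order $\sigma_{[1]}^2$.

*Fluctuations.* For each $n$, consider three arrays indexed by $j\in\widehat Q_n$:

$$1_{Q_n}(j)\,\sigma_j^2(4\eta_j^2-\xi_j^2-3),\qquad\zeta_j^{Q_n},\qquad1_{Q_n}(j)\,\sigma_j^2(\xi_j^2-1).$$

Each has independent centered entries with $\psi$-norm at most $C\sigma_n^2$. Let $Z_n$ be the sum of the three corresponding variables $Y$ of Lemma 2, for the lattice of lower sets of $\widehat Q_n$. Lemmas 2 and 4 give $(\mathbf EZ_n^q)^{1/q}\le C_qv_n\kappa(n)$. We claim that

$$Z(B):=\sum_{n\in\mathbb D}\Big(Z_n-\frac{v_n}{4C_1B}\Big)_+\quad\text{satisfies}\quad\mathbf EZ(B)\le C\,\frac{V(D_B)}B. \tag{12}$$

First consider the $n$ with $2^{-j}\le B\kappa(n)<2^{1-j}$, for $j\ge1$. By $(z-a)_+\le z^qa^{1-q}$, (10) and (11), they contribute at most $C_q2^{-jq}C_2^jV(D_B)/B$. These bounds are summable in $j$ once $2^q\ge2C_2$.

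Now consider the $n$ with $2^j\le B\kappa(n)<2^{j+1}$, for $j\ge0$. Multiply a largest coordinate of $n$ by $4^j$ to obtain $n'$. This map is injective, $\kappa(n')=2^{-j}\kappa(n)\ge1/B$, and $v_n\le C4^{-j}v_{n'}$. So these $n$ contribute at most $C2^{-j}\mathcal V(B)/B$. This proves (12).

By (9), every $A\in\mathcal L$ satisfies $\sum_{k\in A}\sigma_k^2\xi_k^2\le(1+B^{-1})V(A)+Z(B)$. Since $B$ is arbitrary and $\theta\in\ell_2$, almost surely

$$\sup_{A\in\mathcal L}\{X^2(A)-(1+a)V(A)\}<\infty\qquad\text{for every }a>0. \tag{13}$$

Only finitely many lower sets have $V(A)$ below a given level. Hence $U[A,X]=2V(A)-X^2(A)$ attains its minimum. The same finiteness guarantees the existence of the oracle $A^0$.

*Upper bound.* Let $H$ be the union of the $Q_n$ with $n\in A^*\cup A^0$, and let $T$ be the sum of the corresponding $Z_n$. By (7),

$$L(A^*)\le L(A^0)+T.$$

The third array gives $V(A^*)\le L(A^*)+T\le L(A^0)+2T$. Therefore, by (9),

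$$T\le\frac{V(A^*)+V(A^0)}{4B}+Z(B)\le\frac{L(A^0)+V(A^0)}{4B}+\frac T2+Z(B).$$

It follows that $\mathbf ET\le R_1[A^0,\theta]/B+2\mathbf EZ(B)$. With (12), this is the upper bound.

*Lower bound.* For $b\ge1$, let $\mathcal M$ be the set of maximal elements of $\{n\in\mathbb D:\kappa(n)\ge1/b\}$. Put $D={\downarrow}\bigcup_{n\in\mathcal M}Q_n$. Then

$$\mathcal V(b)\le V(D)\le C\sum_{n\in\mathcal M}v_n.$$

The blocks $Q_n$, $n\in\mathcal M$, are mutually incomparable. Lemmas 1 and 4 give, for some $c_1\in(0,1]$,

$$W(D)\ge c\sum_{n\in\mathcal M}\sigma_n^2|Q_n|\kappa(n)\ge c_1V(D)/b.$$

If $B\ge2/c_1$, take $b=c_1B/2$. Lemma 5(i), (10) and (11) yield $\Psi(\tilde\theta,B)\ge V(D)/B\ge cV(D_B)/B$. If $1\le B<2/c_1$, Lemma 5(ii) with $\Gamma=\{(1,\dots,1)\}$ gives $\Psi(\tilde\theta,B)\ge\alpha\sigma_{[1]}^2$, which suffices. □

## 6. Arbitrary estimators: proof of Theorem 3

*Lower bound.* For an integer $b\ge1$, some level set of $k_1+\dots+k_d$ in $[b,2b)^d$ is an antichain $\Gamma$ with at least $b^{d-1}/d$ points. Lemma 5(ii) gives

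$$\Psi(\tilde\theta,B)\ge\alpha\sigma_{[b]}^2b^{d-1}/d-V(A_\Gamma)/B.$$

Here $V(A_\Gamma)\le Cb^d\sigma_{[b]}^2$, and $A_\Gamma=\varnothing$ if $b=1$. Take $b=\max(1,\lfloor cB\rfloor)$ with $c$ small.

*The estimator.* Let $N_n$ be the number of lower sets of $Q_n$, and define

$$t_n=\frac1{50\sigma_{2n}^2},\qquad p_n=\frac1{t_n}\log\frac{N_n|Q_n|\sigma_{2n}^2}{\sigma_{[1]}^2},\qquad\operatorname{pen}(A)=\sum_{n\in\mathbb D\cap A}p_n.$$

For a finitely supported probability $\nu$ on $\mathcal L$, put $\lambda^\nu=\sum_A\nu_A1_A$ and

$$J(\nu)=U[\lambda^\nu,X]+\frac12\sum_k\lambda_k^\nu(1-\lambda_k^\nu)X_k^2+\sum_A\nu_A\operatorname{pen}(A).$$

We have $J(\nu)\ge\sum_A\nu_A\{2V(A)-\frac32X^2(A)\}$, so $J$ is almost surely bounded below, by (13). Enumerate the $\nu$ with rational weights, and let $\bar\nu$ be the first with $J(\bar\nu)\le\inf J+\sigma_{[1]}^2$. Put $\bar\lambda=\lambda^{\bar\nu}$ and $\bar\theta=(\bar\lambda_kX_k)$.

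*Upper bound.* Let $\nu^0$ be the point mass at $A^0$, and let $\Delta=\bar\lambda-1_{A^0}$. Comparing $\bar\nu$ with $(\bar\nu+\nu^0)/2$ gives

$$J(\bar\nu)-J(\nu^0)\le2\sigma_{[1]}^2-\frac14\sum_k\Delta_k^2X_k^2.$$

We also have

$$L(\lambda)=\|\theta\|^2+U[\lambda,X]+2\sum_k\lambda_k(\sigma_k\xi_kX_k-\sigma_k^2).$$

With $\delta(A)=1_A-1_{A^0}$, note that $\bar\lambda_k(1-\bar\lambda_k)=|\Delta_k|-\Delta_k^2$ and $\Delta_k^2\le|\Delta_k|=\sum_A\bar\nu_A|\delta_k(A)|$. Combining these relations,

$$L(\bar\lambda)-L(A^0)\le2\sigma_{[1]}^2+\operatorname{pen}(A^0)+\sup_{A\in\mathcal L}\Big\{\sum_kY_k(A)-\operatorname{pen}(A)\Big\}, \tag{14}$$

where $Y_k(A)=2\delta_k(A)(\sigma_k\xi_kX_k-\sigma_k^2)-\frac14|\delta_k(A)|X_k^2$.

We claim that $\mathbf Ee^{tY_k(A)}\le1$ for $0\le t\le1/(50\sigma_k^2)$. By scaling, take $\sigma_k=1$ and $\delta_k=\pm1$. With $a=2t\delta_k-t/4$ and $a'=2t\delta_k-t/2$, Gaussian integration gives

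$$\begin{aligned}\log\mathbf Ee^{tY_k(A)}&=-\tfrac12\log(1-2a)-2t\delta_k+\theta_k^2\Big\{\frac{a'^2}{2(1-2a)}-\frac t4\Big\}\\&\le2a^2-\frac t4+\theta_k^2\Big(a'^2-\frac t4\Big).\end{aligned}$$

This is nonpositive, since $|a|,|a'|\le5t/2$.

Hence $M_n=\max_A\sum_{k\in Q_n}Y_k(A)$ satisfies $\mathbf Ee^{t_nM_n}\le N_n$, and

$$\mathbf E(M_n-p_n)_+\le t_n^{-1}N_ne^{-t_np_n}=50\sigma_{[1]}^2/|Q_n|.$$

These bounds are summable over $\mathbb D$. Only the blocks with $n\in A\cup A^0$ contribute to $\sum_kY_k(A)$. So (14) and (9) give

$$\begin{aligned}\mathbf E_\theta\|\bar\theta-\theta\|^2&\le R_1[A^0,\theta]+2\operatorname{pen}(A^0)+C\sigma_{[1]}^2\\&\le(1+B^{-1})R_1[A^0,\theta]+2\sum_n\Big(p_n-\frac{v_n}{2C_1B}\Big)_++C\sigma_{[1]}^2.\end{aligned}$$

It remains to bound the last sum. Write $m=n_{(1)}$ and $2^j=n_{(1)}/n_{(2)}$. By Assumption 1,

$$\log\big(|Q_n|\sigma_{2n}^2/\sigma_{[1]}^2\big)\le C\log(2m)\le C(1+j)n_{(2)}.$$

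With Lemma 4, this yields $p_n\le C(1+j)\sigma_n^2|Q_n|/m$. A term of the sum can therefore be positive only if $m\le CB(1+j)$, and then $\sigma_n^2\le C(1+j)^C\sigma_{[B]}^2$. For fixed $j$ and $m$, the sum of $|Q_n|/m$ is at most $C(m2^{-j})^{d-1}$. Since $d\ge2$, summation over dyadic $m$ and over $j$ bounds the whole sum by

$$CB^{d-1}\sigma_{[B]}^2\sum_{j\ge0}(1+j)^C2^{-j(d-1)}\le CB^{d-1}\sigma_{[B]}^2.\qquad\square$$

## APPENDIX

We use the following theorem of Shor (1986) (lower bound) and Leighton and Shor (1989) (upper bound); see also Coffman and Shor (1991). Let $u_1,\dots,u_M$ be i.i.d. uniform on the unit square, with independent random signs $r_i$. Then

$$\mathbf E\sup_G\sum_{i=1}^Mr_i1_G(u_i)\asymp\sqrt M\log^{3/4}(eM),\qquad M\ge1, \tag{15}$$

where $G$ ranges over the lower subsets of the square. The theorem is usually stated for the expected number of points left unmatched by a maximum up-right matching. By Hall's theorem, that number is twice the left-hand side of (15).

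PROOF OF LEMMA 4. Each of the $n_3\cdots n_d$ planar sections of a lower set is one of $\binom{n_1+n_2}{n_2}\le(2en_1/n_2)^{n_2}$ staircases. This gives the bound on $N(n)$.

By Khintchine's inequality, $w(n)\ge c(n_1\cdots n_d)^{1/2}$ for every box. For $d=1$, Doob's inequality gives the matching upper bound.

*Boundary cells.* Let $d\in\{2,3\}$. Cut each side into $m$ equal parts, which gives $m^d$ congruent cells. Let $A^{(m)}$ be the union of the cells contained in a lower set $A$. Call a cell a boundary cell if it meets $A$ without being contained in it.

Each diagonal of cells in the direction $(1,\dots,1)$ contains at most one boundary cell, so there are at most $dm^{d-1}$ of them. Their pattern is the difference of two lower sets of $[1,m]^d$, so there are at most $\exp(Cm^{d-1})$ patterns.

In each cell, take the maximum of $r(\cdot)$ over its lower sets. These maxima are independent, with a common mean $w_0$. By the bounded differences inequality, they are sub-Gaussian about $w_0$, with variance parameter equal to the size of a cell. This size is at most $Cw_0^2$. Maximizing over the patterns, we obtain

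$$\mathbf E\max_Ar(A\setminus A^{(m)})\le Cm^{d-1}w_0. \tag{16}$$

*Squares.* Take a Poisson process of intensity $m^2$ on the unit square, with independent signs. Let $\Xi$ be the supremum of the signed count over lower subsets. By (15), $\mathbf E\Xi\asymp m\log^{3/4}(em)$.

Let $T_k$, $k\in[1,m]^2$, be the signed counts in the squares of side $1/m$. They are i.i.d. and centered, with a fixed subexponential law. Lemmas 1(i) and 2 give $\mathbf E\max_AT(A)\asymp w(m,m)$.

The difference $\Xi-\max_AT(A)$ is nonnegative, and is at most the largest number of points in a boundary pattern. There are at most $e^{Cm}$ patterns, each with a Poisson count of mean at most $2m$. So this difference has mean at most $Cm\le C'w(m,m)$. Hence

$$w(m,m)\asymp m\log^{3/4}(em).$$

*Rectangles.* Take $m=n_2$, so that the cells are segments of length $n_1/m$. Lemmas 1(i) and 2, applied to the cell sums, give

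$$\mathbf E\max_Ar(A^{(m)})\asymp(n_1/m)^{1/2}\,w(m,m).$$

The left-hand side is at most $w(n_1,n_2)$. By (16), it differs from $w(n_1,n_2)$ by at most $C\sqrt{n_1n_2}$. Therefore $w(n_1,n_2)\asymp\sqrt{n_1n_2}\log^{3/4}(en_2)$.

*Dimension $d\ge3$.* Put $m=n_3$ and $w_0=w(n_1/m,n_2/m)$. By the planar case, we must prove that $w(n)\asymp m^2n_4\cdots n_d\,w_0$.

For the lower bound, cut the box into cells with sides $(n_1/m,n_2/m,1,\dots,1)$. They are indexed by $[1,m]^3\times[1,n_4]\times\dots\times[1,n_d]$. At least $m^2n_4\cdots n_d/d$ of them have the same sum of indices, and these are mutually incomparable. Apply Lemma 1(ii).

For the upper bound, slicing gives $w(n)\le n_4\cdots n_d\,w(n_1,n_2,n_3)$, so we may take $d=3$. For $l=1,2,4,\dots,m/2$, the set $A^{(2l)}\setminus A^{(l)}$ has at most $3n_1n_2n_3/l$ points and takes at most $\exp(Cl^2)$ values. Thus

$$\mathbf E\max_Ar\big(A^{(2l)}\setminus A^{(l)}\big)\le C(n_1n_2n_3\,l)^{1/2}.$$

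The set $A^{(1)}$ is either empty or the whole box. Summing over $l$ and adding (16), we get

$$w(n_1,n_2,n_3)\le Cm\sqrt{n_1n_2}+Cm^2w_0\le C'm^2w_0.\qquad\square$$
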